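# Regression analysis of longitudinal data with nonparametric adjustment for asynchronous covariates: minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When all variables are recorded together, the coefficient of a partial linear model can be estimated at the root $n$ rate if the nonparametric component has smoothness $s>q/2$ in $q$ covariates. We determine the best rate when these $q$ covariates are never recorded at the same time as the response. We assume $s>q/2$, bounded and strictly exogenous covariates with a nondegenerate distribution, and a fixed number, at least three, of noninformative visits of each type. Covariate increments are of order $|t-t'|^H$, and the trajectories are otherwise unmodeled. If the regression of the synchronous covariates on the asynchronous ones has smoothness $r$, the minimax rate is $n^{-(sH+\rho)/(2sH+1)}$, up to logarithmic factors, for an explicit $\rho=\rho(r,H)$. The exponent equals $1/2$ exactly when $H=1$ and $r\ge1$. For $H=1/2$, it stops improving at $r=2/3$. An instrumental variable estimator that pools all time lags attains the rate without knowing $r$ or the visit densities. We also show that the nonparametric component has minimax rate $n^{-s/(2s+q+1/H)}$.

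## 1 Introduction

The Frisch–Waugh–Lovell (FWL) theorem obtains a regression coefficient by removing the control variables from both the response and the covariate of interest. Its nonparametric form (Robinson, 1988) is a standard way to adjust for confounding. It gives the root $n$ rate when two nuisance regressions are smooth enough, and smoothness of one can make up for roughness of the other (Donald and Newey, 1994; Robins et al., 2009; Chernozhukov et al., 2018). This theory presumes that the controls are measured together with the response. Can a control be removed nonparametrically when it is measured only at other times? If so, at what rate, and does the trade between the two nuisance functions survive?

Such data are common. In electronic health records, laboratory tests follow a different calendar from clinical assessments. In studies of Alzheimer's disease, brain images and cognitive scores are collected on different days. There is rarely a reason to believe that the misaligned variable acts linearly, or that it is unrelated to the covariates of interest.

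Cao et al. (2015) introduced kernel weighted estimating equations for asynchronous longitudinal data, with rates up to $n^{-2/5}$. Cao et al. (2016) and Chen and Cao (2017) extended the method, the latter to a nonparametric time trend. Chang et al. (2023) obtained the root $n$ rate in a linear model by calibrating the covariate with functional principal components. Sun et al. (2023) introduced the mixed design, in which some covariates are synchronous with the response and others are not. Liu et al. (2023) treated this design with varying coefficients. In a linear model, Sun et al. (2023) obtained the root $n$ rate for the synchronous coefficient when the two groups of covariates are uncorrelated. For correlated covariates they gave an estimator with the kernel rate, and conjectured that an FWL strategy would work at a rate slower than root $n$. In all these papers the form of the dependence on the asynchronous covariate is specified.

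We study correlated covariates with that form left unknown:

$$
Y(t)=X(t)^T\beta+f\{Z(t)\}+\epsilon(t). \tag{1}
$$

Here $X(t)\in\mathbb R^p$ is observed with $Y(t)$, and $Z(t)\in[0,1]^q$ is observed at other times. Let $f$ have Sobolev smoothness $s>q/2$, let the regression of $X$ on $Z$ have smoothness $r\ge0$, and let the covariate increments be of order $|t-t'|^H$ with $0<H\le1$. Under conditions (C1)–(C4) below, we prove that the minimax rate for $\beta$ is, up to logarithmic factors,

$$
\Delta_n=n^{-\frac{sH+\rho}{2sH+1}},\qquad
\rho=\begin{cases}
\min\{\bar rH,\ 2H/(1+4H)\}, & H\le 1/2,\\
\min\{\bar rH,\ 1/3+\bar r(2H-1)/6\}, & H\ge 1/2,
\end{cases} \tag{2}
$$

where $\bar r=\min(r,1)$. If $H=1$ and $r\ge1$, asynchrony costs at most a logarithmic factor, although $f$ is unknown. In every other case it costs a power of $n$. For $H=1/2$, the regularity of diffusions, the rate is

$$
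n^{-\{s+\min(r,\,2/3)\}/(2s+2)}.
$$

Thus smoothness beyond $r=2/3$ brings no gain in the exponent. To our knowledge, no minimax theory was previously available for model (1) with asynchronous $Z$.

Several ingredients are known. Measurements from other periods serve as instruments in Griliches and Hausman (1986). Angrist and Krueger (1992) estimate the two sides of a moment equation from different samples. Nonparametric instrumental regression is developed in Newey and Powell (2003) and Ai and Chen (2003), and with reproducing kernel instruments in Dikkala et al. (2020). We express risk through a modulus of continuity, as in Donoho (1994), and use the telescoping device of Giles (2008). Aronow and Lopatto (2026) show, in variance estimation, that a rough design law can produce unexpected minimax exponents. Rates in instrumental regression usually rest on assumptions about the conditional expectation operator. Our main contribution is to bound the modulus from the size of the increments and the smoothness $r$, and to construct processes showing that no estimator improves on the resulting exponent.

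Section 2 constructs the estimator and gives its rate. Section 3 gives the lower bound and treats the estimation of $f$. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Estimation of the coefficient of synchronous longitudinal covariates

### 2.1 Model and conditions

We observe $n$ independent and identically distributed subjects on $[0,1]$. Each has jointly measurable covariate processes $X(\cdot)$ and $Z(\cdot)$, and contributes

$$
\{T_j,X(T_j),Y_j\},\qquad \{S_j,Z(S_j)\},\qquad j=1,\ldots,m,
$$

where $m\ge3$ is fixed. Write $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle_\sigma$ for the norm and inner product of the $L^2$ Sobolev space of order $\sigma$ on $[0,1]^q$. Let $U$ be uniform on $[0,1]$ and independent of the covariates. Define

$$
e(z)=E\{X(U)\mid Z(U)=z\},\qquad \Sigma=E\big([X(U)-e\{Z(U)\}]^{\otimes2}\big).
$$

For a constant $M\ge1$, we use the following conditions.

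**(C1)** The visit times are independent of each other and of the covariate processes. The $T_j$ have density $\lambda_1$ and the $S_j$ have density $\lambda_2$. Both densities are $M$-Lipschitz with values in $[1/M,M]$.

**(C2)** Given both covariate processes and all visit times, $Y_j$ has mean $X(T_j)^T\beta+f\{Z(T_j)\}$ and variance at most $M$. Moreover, $|\beta|\le M$ and $\|f\|_s\le M$, where $s>q/2$.

**(C3)** $|X(t)|\le M$, and $Z(U)$ has a density with values in $[1/M,M]$ on $[0,1]^q$. The eigenvalues of $\Sigma$ are at least $1/M$, and $\|e\|_r\le M$.

**(C4)** For all $t,t'$, almost surely,

$$
E\{|X(t)-X(t')|^2+|Z(t)-Z(t')|^2\mid Z(t)\}\le M|t-t'|^{2H}.
$$

Let $\mathcal P$ be the class of laws satisfying these conditions.

Condition (C2) is strict exogeneity (Pepe and Anderson, 1994). It is stronger than the marginal mean assumption of Sun et al. (2023), but it allows any correlation among the errors. In (C3), the case $r=0$ places no smoothness restriction on $e$. Condition (C4) holds for paths in a fixed Hölder ball. It also holds with $H=1/2$ when $X$ is a baseline covariate and $Z$ is the probability integral transform of a stationary Ornstein–Uhlenbeck process. A nonparametric intercept is covered by taking $t$ as one coordinate of $Z(t)$.

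### 2.2 An instrumental variable approach

Kernel weighting substitutes a nearby value of $Z$ for the missing one. We use the nearby value only as an instrument. For any bounded function $g$,

$$
E\big[g\{Z(t')\}\{Y(t)-X(t)^T\beta\}\big]=E\big[g\{Z(t')\}f\{Z(t)\}\big].
$$

This equation is exact at every lag. Its left side involves one visit of each type, and its right side involves two visits for $Z$. Short lags resolve fine features of $f$ but are rare, so we pool all lags.

Let $h$ be a negative integer power of two, and put $K=\varepsilon h^{-H}$. The constant $\varepsilon>0$ is small and is fixed in Lemma 1. For $\theta=(b,g)$, with $b\in\mathbb R^p$ and $g$ a function on $[0,1]^q$, put

$$
W_\theta(t)=X(t)^Tb+g\{Z(t)\}.
$$

Let $\Theta$ and $\Theta_*$ be the Hilbert spaces with norms

$$
\|\theta\|^2=|b|^2+\|g\|_0^2+K^{-2s}\|g\|_s^2,\qquad
\|\theta\|_*^2=|b|^2+\|g\|_1^2+K^{-2s/3}\|g\|_{s+1}^2 .
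$$

The true parameter is $\theta^0=(\beta,f)$.

For $v\in\{h,2h,4h,\ldots,1\}$, partition $[0,1]$ into intervals of length $v$. Set $\kappa_v(t',t)=1/v$ if $t'$ and $t$ lie in the same interval, and $\kappa_v(t',t)=0$ otherwise. Let $\Pi_v$ be the operator with kernel $\kappa_v$, which averages a process over each interval. The $\Pi_v$ are nested orthogonal projections for the inner product

$$
(W,W')=E\int_0^1W(t)W'(t)\,dt,
$$

whose norm we denote by $\|\cdot\|_P$. Sums over $v$ always run over these dyadic values.

The instrument at lag $v$ is

$$
L_v\theta(t)=\kappa_v(T_1,t)X(T_1)^Tb+\kappa_v(S_1,t)g\{Z(S_1)\}.
$$

For smooth $g$, a second visit reduces the variance. Let $u_0$ be the dyadic value in $[h^{1/3},2h^{1/3})$, and define

$$
\begin{aligned}
L_*\theta(t)=L_1\theta(t)+\sum_{u_0\le v<1}\Big(&\kappa_v(T_1,t)\kappa_{2v}(T_2,t)\{X(T_1)-X(T_2)\}^Tb\\
&+\kappa_v(S_1,t)\kappa_{2v}(S_2,t)\big[g\{Z(S_1)\}-g\{Z(S_2)\}\big]\Big).
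\end{aligned}
$$

Let $E^\circ$ denote expectation after reweighting the first three visits of each type to be uniform:

$$
E^\circ F=E\Big[F\Big/\prod_{j=1}^3\lambda_1(T_j)\lambda_2(S_j)\Big].
$$

Under $E^\circ$ and given the covariate processes, $L_v\theta$ has mean $\Pi_vW_\theta$. By telescoping, $L_*\theta$ has mean $\Pi_{u_0}W_\theta$.

Let $\mathcal G=(\bigoplus_v\Theta)\oplus\Theta_*$, with elements $\alpha=((\theta_v)_v,\theta_*)$ and $\theta_v=(b_v,g_v)$. Put

$$
\Psi_\alpha=h^{-1/2}\Big(\sum_v v^{1/2}L_v\theta_v+\Lambda^{-1}L_*\theta_*\Big),\qquad
\Lambda=\sum_{u_0\le v\le1}v^{H-1}.
$$

One subject's data determine a vector $y\in\mathcal G$ and an operator $Q:\Theta\to\mathcal G$ through

$$
\langle\alpha,y\rangle=\Psi_\alpha(T_3)Y_3,\qquad
\langle\alpha,Q\theta\rangle=\Psi_\alpha(T_3)X(T_3)^Tb+\Psi_\alpha(S_3)g\{Z(S_3)\}.
$$

By (C2), $E^\circ y=E^\circ Q\theta^0$. Define a penalty operator $B$ by $\langle\alpha,B\theta\rangle=K^{-2s}\langle g_h,g\rangle_s$, and let $A=E^\circ Q+B$. Then

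$$
\langle\alpha,A\theta\rangle=\sum_v\Big(\frac vh\Big)^{1/2}(\Pi_vW_{\theta_v},W_\theta)
+\frac{(\Pi_{u_0}W_{\theta_*},W_\theta)}{\Lambda h^{1/2}}+K^{-2s}\langle g_h,g\rangle_s . \tag{3}
$$

### 2.3 A multi-step method

Fix an integer $I>1+2(2sH+1)/\{(2s-q)H\}$. Split the subjects into folds $0,\ldots,I$ of nearly equal size.

*Step 1.* In each fold, use the first half of the subjects to form histogram estimates of $\lambda_1$ and $\lambda_2$ from $T_1$ and $S_1$, with $\lceil n^{1/2}\rceil$ equal bins. Truncate them below at $1/(2M)$ to obtain $\check\lambda_1$ and $\check\lambda_2$. Let $\hat E_iF$ be the average of $F/\prod_{j\le3}\check\lambda_1(T_j)\check\lambda_2(S_j)$ over the second half of fold $i$. Put $\hat A_i=\hat E_iQ+B$.

*Step 2.* Let $\hat A_0^+=(\hat A_0^*\hat A_0)^{-1}\hat A_0^*$. Starting from $\hat\theta_0=0$, compute

$$
\hat\theta_i=\hat\theta_{i-1}+\hat A_0^+(\hat E_iy-\hat A_i\hat\theta_{i-1}),\qquad i=1,\ldots,I.
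$$

*Step 3.* Project the two components of $\hat\theta_I$ onto the balls of radius $M$ in $\mathbb R^p$ and $L^2$. Call the results $\hat\beta$ and $\hat f$. If the inverse in Step 2 does not exist, set both to zero.

The repeated steps remove the bias caused by inverting an estimated operator. The procedure does not use $r$, $e$, or any model for the trajectories. Its accuracy is governed by the modulus

$$
\omega=\sup_{\theta=(b,g)\ne0}\frac{|b|}{\|A\theta\|}.
$$

Below, $c$ and $C$ are positive constants depending only on $p,q,m,s,r,H,M$. All statements hold for sufficiently large $n$, uniformly over $\mathcal P$.

**Theorem 1.** *Under (C1)–(C4), if $h\to0$ and $h\ge n^{-1/(2sH+1)}$, then*

$$
E|\hat\beta-\beta|^2\le C\omega^2\Big(h^{2sH}+\frac1{nh}\Big)+\frac C{n^2},\qquad
E\|\hat f-f\|_0^2\le C\Big(h^{2sH}+\frac1{nh^{1+qH}}\Big).
$$

For estimating $\beta$, let $h$ be the smallest power of two that is at least $n^{-1/(2sH+1)}$.

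**Theorem 2.** *Under (C1)–(C4), with this bandwidth,*

$$
(E|\hat\beta-\beta|^2)^{1/2}\le C\Delta_n(\log n)^2 .
$$

*The logarithmic factor can be omitted if $H\notin\{1/4,1\}$ and $r\notin\{1,2/(1+4H)\}$.*

The proof uses the FWL identity and the positivity of the projections $\Pi_v$. An error that nearly satisfies the moment equations at lag $v$ can be used as its own instrument. This forces its averages over intervals of length $v$ to be small, whatever the dynamics. Table 1 lists some of the resulting exponents.

**Table 1.** The exponent $(sH+\rho)/(2sH+1)$ for $s=2$ and $q\le3$.

| | $r=0$ | $r=1/2$ | $r\ge1$ |
|---|---|---|---|
| $H=1/4$ | $1/4$ | $5/16$ | $3/8$ |
| $H=1/2$ | $1/3$ | $5/12$ | $4/9$ |
| $H=1$ | $2/5$ | $29/60$ | $1/2$ |

Since $\omega$ depends on the actual law, the same estimator can be faster when the dynamics are favorable.

**Theorem 3.** *Suppose (C1)–(C4) hold with $H=1/2$ and $r\ge1$. If $X$ is constant in time and $Z$ is a stationary reflected Brownian motion in $[0,1]^q$, then the estimator of Theorem 2 satisfies $E|\hat\beta-\beta|^2\le C/n$.*

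## 3 Optimality and estimation of the effect of asynchronous longitudinal covariates

### 3.1 A lower bound for the coefficient

**Theorem 4.** *Let $M$ be sufficiently large, depending on $p,q,s,r,H$. Then*

$$
\inf_{\tilde\beta}\sup_{\mathcal P}(E|\tilde\beta-\beta|^2)^{1/2}\ge c\Delta_n(\log n)^{-1/2},
$$

*where the infimum is over all estimators. The logarithmic factor can be omitted if $H\ne1/2$.*

Theorems 2 and 4 give the minimax exponent for all $s>q/2$, $r\ge0$ and $0<H\le1$. They give the exact order when $H\notin\{1/4,1/2,1\}$ and $r\notin\{1,2/(1+4H)\}$.

The proof compares two laws with the same covariate processes and the same visit densities. Knowledge of either therefore cannot improve the exponent. In these laws, $X$ is a binary baseline covariate and $Z(t)$ is uniform for each $t$. The position of $Z$ within a fine grid is weakly coupled with a slower displacement of its path. A rapidly oscillating $f$ can then imitate an effect of $X$, even though $e$ is smooth.

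### 3.2 The nonparametric component

**Theorem 5.** *Let $M$ be sufficiently large. Then*

$$
\inf_{\tilde f}\sup_{\mathcal P}(E\|\tilde f-f\|_0^2)^{1/2}\asymp n^{-s/(2s+q+1/H)}.
$$

*The rate is attained by $\hat f$ with $h\asymp n^{-1/(2sH+qH+1)}$.*

The synchronous rate is $n^{-s/(2s+q)}$. For estimating $f$, asynchrony thus acts as $1/H$ additional covariates.

## 4 Concluding remarks

We have determined how accurately a regression coefficient can be estimated after nonparametric adjustment for an asynchronous covariate. Under (C1)–(C4), the loss of rate anticipated by Sun et al. (2023) is unavoidable in model (1) unless $H=1$ and $r\ge1$. In that case the loss is at most logarithmic. When $H<1$, no amount of smoothness of $e$ restores the root $n$ rate uniformly over $\mathcal P$. Theorem 3 shows that favorable dynamics can restore it.

Our results concern risk. We have not derived a limiting distribution or studied the estimator numerically. Its tuning uses $s$, $H$ and $M$. The exact logarithmic factors at the exceptional values of $(r,H)$, and the range $s\le q/2$, remain open.

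## Appendix A. Proofs of main results

### A.1 Preliminary lemmas

Extend functions from the cube to $\mathbb R^q$ by the operator of Stein (1970, Chapter VI), which is bounded on each Sobolev space of nonnegative order. Let $J_kg$ be the extension of $g$, truncated to frequencies of modulus at most $k$ and restricted to the cube. For $k\ge1$ and fixed $\sigma\ge0$, Plancherel's theorem gives

$$
\|J_kg\|_\sigma\le Ck^\sigma\|g\|_0,\qquad
\|g-J_kg\|_0\le Ck^{-\sigma}\|g\|_\sigma,\qquad
\|(J_k-J_{k/2})g\|_\sigma\le Ck^{\sigma-r}\|g\|_r. \tag{A.1}
$$

Since $s>q/2$, Fourier inversion and the Cauchy–Schwarz inequality give $\|g\|_\infty\le Ck^{q/2}(\|g\|_0+k^{-s}\|g\|_s)$. Taking $k=K$ and $k=K^{1/3}$, we obtain

$$
|b|+\|g\|_\infty\le CK^{q/2}\|\theta\|,\qquad
|b|+\|g\|_\infty+\|\nabla g\|_\infty\le CK^{q/6}\|\theta\|_*. \tag{A.2}
$$

Write $[\theta]=|b|+\|g\|_1$.

**Lemma 1.** *For every dyadic $v$,*

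$$
\|W_\theta-\Pi_vW_\theta\|_P^2=\frac12\iint\kappa_v(t',t)E\{W_\theta(t)-W_\theta(t')\}^2\,dt'\,dt\le Cv^{2H}[\theta]^2. \tag{A.3}
$$

*If $\varepsilon$ is small enough, depending only on $p,q,s,H,M$, then $\|A\theta\|\ge c\|\theta\|$ for all $\theta\in\Theta$.*

*Proof.* The equality is the variance identity on each interval. Outside a null set,

$$
|g(z)-g(z')|\le|z-z'|\{g^\sharp(z)+g^\sharp(z')\}
$$

for a function $g^\sharp$ with $\|g^\sharp\|_0\le C\|g\|_1$ (Hajłasz, 1996). Square this inequality at $z=Z(t)$ and $z'=Z(t')$. Apply (C4) conditionally on $Z(t)$ for the first term and on $Z(t')$ for the second. Integration and the density bound in (C3) give (A.3).

By (C3) and the boundedness of $e$,

$$
\|W_\theta\|_P^2=b^T\Sigma b+E\big([e\{Z(U)\}^Tb+g\{Z(U)\}]^2\big)\ge c(|b|^2+\|g\|_0^2).
$$

Split $g$ into $J_kg$ and $g-J_kg$ with $k=K\varepsilon^{-1/2}$. By (A.1) and (A.3),

$$
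\|W_\theta-\Pi_hW_\theta\|_P\le C\{kh^H+(K/k)^s\}\|\theta\|=C(\varepsilon^{1/2}+\varepsilon^{s/2})\|\theta\|,
$$

where $C$ does not depend on $\varepsilon$. In (3), take $\theta_h=\theta$ and all other components zero. For small $\varepsilon$ this gives

$$
\|\theta\|\,\|A\theta\|\ge\|W_\theta\|_P^2-\|W_\theta-\Pi_hW_\theta\|_P^2+K^{-2s}\|g\|_s^2\ge c\|\theta\|^2. \qquad\square
$$

**Lemma 2.** *We have*

$$
E^\circ\int_0^1\Psi_\alpha(t)^2\,dt\le C\|\alpha\|^2/h. \tag{A.4}
$$

*The Hilbert–Schmidt norm of $Q$ is at most $CK^q/h$. The operator norms of $E^\circ QQ^*$ and $E^\circ Q^*Q$ are at most $CK^q(\log n)/h$.*

*Proof.* Since $\int\kappa_v(t',t)\kappa_{v'}(t',t)\,dt=1/\max(v,v')$,

$$
E^\circ\int\Big(\sum_vv^{1/2}L_v\theta_v\Big)^2
\le C\sum_{v,v'}\Big\{\frac{\min(v,v')}{\max(v,v')}\Big\}^{1/2}\|\theta_v\|\|\theta_{v'}\|
\le C\sum_v\|\theta_v\|^2.
$$

Also,

$$
\int\kappa_v(t_1,t)^2\kappa_{2v}(t_2,t)^2\,dt=\kappa_{2v}(t_1,t_2)/(2v^2).
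$$

By (A.3), the term of level $v$ in $L_*\theta_*$ therefore has integrated second moment at most $Cv^{2H-2}[\theta_*]^2$. Minkowski's inequality and the definition of $\Lambda$ now give (A.4).

Write $\Psi_\alpha(t)=\langle\alpha,\Phi(t)\rangle$. By (A.2) and $\Lambda\ge u_0^{H-1}$,

$$
\|\Phi(t)\|^2\le\frac Ch\Big(K^q\sum_v\frac1v+K^{q/3}u_0^{-2-2H}\Big)\le\frac{CK^q}{h^2}.
$$

The last step uses $u_0^{-2-2H}\le Ch^{-1}K^{2/3}$. Next, compare each covariate value in $L_*$ with its value at $t$. Using (A.2), (C4) and Minkowski's inequality,

$$
E^\circ\{\|\Phi(t)\|^2\mid Z(t)\}\le\frac Ch\Big\{K^q\sum_v1+K^{q/3}\Lambda^{-2}\Big(\sum_{v\ge u_0}v^{H-1}\Big)^2\Big\}\le\frac{CK^q\log n}h .
$$

Now $Q\theta=\Phi(T_3)X(T_3)^Tb+\Phi(S_3)g\{Z(S_3)\}$ is a sum of two rank one terms. The first bound on $\Phi$ and (A.2) control its Hilbert–Schmidt norm. The second bound and (C3) control $E^\circ\|Q\theta\|^2$. Finally, (A.2) and (A.4) control $E^\circ\|Q^*\alpha\|^2$. $\square$

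Put $\eta_n=\{K^q/(nh)\}^{1/2}\log n$. Under the bandwidth condition of Theorem 1,

$$
K^q/(nh)\le Cn^{-(2s-q)H/(2sH+1)}.
$$

Hence $(C\eta_n)^{I-1}\le1/n$ for any fixed $C$ and large $n$.

**Lemma 3.** *For every real function $F$ of one subject's data, $E(\hat E_iF-E^\circ F)^2\le CE^\circ F^2/n$. Moreover, $\|\hat A_0-A\|\le C\eta_n$ with probability at least $1-Cn^{-2}$.*

*Proof.* For either visit density $\lambda$, let $\hat\lambda$ be the histogram before truncation. Put $\bar\lambda=E\hat\lambda$ and $\tau=\hat\lambda/\bar\lambda-1$. Then $|\lambda-\bar\lambda|\le Mn^{-1/2}$. Each bin count is binomial with mean of order $n^{1/2}$. Hence $\sup_tE\tau(t)^4\le C/n$, and $\|\tau\|_\infty^2\le Cn^{-1/2}\log n$ with probability at least $1-n^{-2}$.

Given the histograms, $\hat E_iF$ is an average of independent terms with bounded weights. Its mean is $E^\circ\Omega F$, where $\Omega$ is the product of $\lambda/\check\lambda$ over the six visit times. Letting $V$ range over these times, each with its own $\tau$,

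$$
\Omega=1-\sum_V\tau(V)+\varrho,\qquad |\varrho|\le C\Big\{n^{-1/2}+\sum_V\tau(V)^2\Big\}.
$$

This follows from Taylor's formula when all $|\tau(V)|\le1/2$, and from the boundedness of $\Omega$ otherwise. Moreover, $E^\circ\{\tau(V)F\}$ is the centered average, over the histogram sample, of the function

$$
t\mapsto E^\circ(F\mid V\text{ lies in the bin of }t)/\bar\lambda(t).
$$

Thus $\hat E_iF-E^\circ F$ is the sum of seven centered averages and $E^\circ\varrho F$. By the Jensen and Cauchy–Schwarz inequalities, each has second moment at most $CE^\circ F^2/n$.

For $F=Q$ we use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Suppose the $Q_j$ are independent and centered, $\|Q_j\|\le L$, and both $\|\sum EQ_jQ_j^*\|$ and $\|\sum EQ_j^*Q_j\|$ are at most $\sigma^2$. Then, for $x\ge\sigma+L/3$,

$$
P\Big(\Big\|\sum Q_j\Big\|\ge x\Big)\le4\Big(1+\frac2{\sigma^2}\sum E\|Q_j\|_{HS}^2\Big)\exp\Big(-\frac{x^2/2}{\sigma^2+Lx/3}\Big).
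$$

The bound is free of the dimension, so it extends to Hilbert–Schmidt operators by finite rank approximation.

Bounded weights and conditional expectations preserve the bounds of Lemma 2 up to constants. Each of the seven averages therefore has norm at most $C\eta_n$ with the required probability. Finally, (A.4) gives $\|E^\circ\varrho Q\|\le Ch^{-1/2}\|\varrho\|_\infty\le C\eta_n$ with the required probability. $\square$

### A.2 Proof of Theorem 1

Put $D=\hat A_0-A$. The event $\|D\|>C\eta_n$ contributes $O(n^{-2})$ to each risk, by Lemma 3 and Step 3. Condition on fold $0$, outside this event. By Lemma 1,

$$
\|\hat A_0\theta\|\ge\|A\theta\|/2,\qquad \|\hat A_0^+\|\le C. \tag{A.5}
$$

Let $d_i=\hat\theta_i-\theta^0$ and $\xi_i=(\hat E_i-E^\circ)(y-Q\hat\theta_{i-1})$, where $\hat\theta_{i-1}$ is held fixed inside $E^\circ$. Since $\hat A_0^+\hat A_0$ is the identity,

$$
d_i=\hat A_0^+(Dd_{i-1}-B\theta^0+\xi_i),\qquad \|B\theta^0\|\le MK^{-s}. \tag{A.6}
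$$

For a random element $d$ of a Hilbert space, define

$$
\mathcal N(d)=\sup_{\|\alpha\|\le1}(E\langle\alpha,d\rangle^2)^{1/2},
$$

where the expectation is conditional on fold $0$. This is a norm, and $\mathcal N(Gd)\le\|G\|\mathcal N(d)$ for every operator $G$ determined by fold $0$.

By (A.2), each coefficient and each function value of $\hat\theta_{i-1}$ has second moment at most $C\{1+K^q\mathcal N(d_{i-1})^2\}$. Since $\hat\theta_{i-1}$ is independent of fold $i$, Lemma 3, (C2) and (A.4) give

$$
\mathcal N(\xi_i)\le C(nh)^{-1/2}\{1+K^{q/2}\mathcal N(d_{i-1})\}. \tag{A.7}
$$

Put $\delta_n=K^{-s}+(nh)^{-1/2}$. Equations (A.5)–(A.7) imply $\mathcal N(d_i)\le C\eta_n\mathcal N(d_{i-1})+C\delta_n$. Therefore

$$
\mathcal N(d_i)\le C(C\eta_n)^i+C\delta_n. \tag{A.8}
$$

In particular, $\mathcal N(Dd_{I-1}-B\theta^0+\xi_I)\le C\delta_n$.

Let $\ell\in\Theta$ represent one coordinate of $b$. By (A.5),

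$$
\|(\hat A_0^+)^*\ell\|=\sup_{\theta\ne0}\frac{|\langle\ell,\theta\rangle|}{\|\hat A_0\theta\|}\le2\omega.
$$

Hence $E\langle\ell,d_I\rangle^2\le C\omega^2\delta_n^2$. Projection cannot increase the error, so the first assertion follows.

For the second assertion, write $d_i=d_i'+d_i''$, where $d_0'=d_0$ and $d_i'=\hat A_0^+(Dd_{i-1}'-B\theta^0)$. Then $\|d_I'\|\le C(K^{-s}+n^{-1})$. Since $K^{q/2}\delta_n\le C$, equations (A.7) and (A.8) give

$$
\mathcal N(d_I'')\le C\sum_{i=1}^I(C\eta_n)^{I-i}\mathcal N(\xi_i)\le C(nh)^{-1/2}.
$$

By (A.2), the function component of $d_I''$ has second moment at most $CK^q/(nh)$ at every point. Integration over the cube completes the proof. $\square$

### A.3 Proof of Theorem 2

By Theorem 1, it suffices to prove $\omega\le Ch^\rho(\log n)^2$. In this proof, $\lesssim$ hides a constant and at most two factors of $\log n$. These factors arise only from dyadic sums whose terms are all of the same order. This happens only if $H\in\{1/4,1\}$ or $r\in\{1,\nu\}$, where $\nu=2/(1+4H)$.

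Fix $\theta=(b,g)$ with $\|A\theta\|\le1$, and write $W=W_\theta$. Lemma 1 gives $\|\theta\|+\|W\|_P\le C$. By (3), for every $\theta'$,

$$
|(\Pi_vW_{\theta'},W)|\le C(h/v)^{1/2}\|\theta'\|,\qquad
|(\Pi_{u_0}W_{\theta'},W)|\le\Lambda h^{1/2}\|\theta'\|_*. \tag{A.9}
$$

For $v=h$, the first inequality follows directly from $\|W\|_P\le C$. Taking $\theta'=\theta$ gives the key bound

$$
\|\Pi_vW\|_P\le C(h/v)^{1/4}.
$$

For dyadic $u\in[h,1]$, we have

$$
(W_{\theta'}-\Pi_uW_{\theta'},W)=(W_{\theta'}-\Pi_hW_{\theta'},W)+\sum_{h\le v<u}\big((\Pi_v-\Pi_{2v})W_{\theta'},\Pi_vW\big).
$$

The key bound and (A.3) therefore yield

$$
|(W_{\theta'}-\Pi_uW_{\theta'},W)|\le C[\theta']\sum_{h\le v\le u}v^H(h/v)^{1/4}
\lesssim[\theta']\{h^H+u^H(h/u)^{1/4}\}. \tag{A.10}
$$

Let $a\in\mathbb R^p$ be a unit vector. The residual $X-e(Z)$ is orthogonal to every function of $Z$. This gives the FWL identity

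$$
a^T\Sigma b=\big(a^T\{X-e(Z)\},W\big).
$$

For $k=1,2,4,\ldots$ with $k\le h^{-H}$, define

$$
\theta^{(1)}=(a,-J_1a^Te),\qquad \theta^{(k)}=\big(0,-(J_k-J_{k/2})a^Te\big)\quad(k\ge2).
$$

By (A.1), $\|\theta^{(k)}\|\le Ck^{-r}$ and $[\theta^{(k)}]\le Ck^{1-r}$. If $k\le h^{-H/3}$, then also $\|\theta^{(k)}\|_*\le Ck^{1-r}$. The part of $e$ not included in these pieces has $L^2$ norm at most $Ch^{rH}$. Consequently,

$$
|a^T\Sigma b|\le Ch^{rH}+\sum_k\tau_k,\qquad \tau_k=|(W_{\theta^{(k)}},W)|.
$$

Choose a dyadic $u\in[h,1]$ within a factor of two of $(h/k^4)^{1/(1+4H)}$. Then $ku^H\asymp(h/u)^{1/4}$ and $(h/u)^{1/2}\asymp(kh^H)^\nu$. The first part of (A.9) and (A.10) give

$$
\tau_k\lesssim k^{-r}\{kh^H+(kh^H)^\nu\}. \tag{A.11}
$$

Summing, $\sum_k\tau_k\lesssim h^{H\min(r,1,\nu)}$. This equals $h^\rho$ if $H\le1/2$ or $r\le\nu$.

Now suppose $H>1/2$ and $r>\nu$. Put $k_*=h^{-(2H-1)/6}$, which is at most $h^{-H/3}$. For $k\le k_*$, use the second part of (A.9), and (A.10) with $u=u_0$. They give $\tau_k\lesssim k^{1-r}h^{(1+2H)/6}$, so

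$$
\sum_{k\le k_*}\tau_k\lesssim k_*^{1-\bar r}h^{(1+2H)/6}=h^\rho .
$$

For $k>k_*$, use (A.11) and $\nu<1$ to obtain

$$
\sum_{k>k_*}\tau_k\lesssim k_*^{-r}(k_*h^H)^\nu=k_*^{-r}h^{1/3}\le h^\rho .
$$

Since $a$ is arbitrary and the eigenvalues of $\Sigma$ are at least $1/M$, we conclude that $|b|\lesssim h^\rho$. $\square$

### A.4 Proof of Theorem 3

Let $\varphi_j$ be the orthonormal cosine basis of $L^2([0,1]^q)$, with eigenvalues $-\mu_j$ under the generator of $Z$. Write $e_j$ and $g_j$ for the coefficients of $e$ and $g$. Since $r\ge1$, we have $\sum_j(1+\mu_j)|e_j|^2\le C$.

Fix a small $\varepsilon_1\in(0,1)$ and let $\mathcal J=\{j:h(1+\mu_j)\le\varepsilon_1/2\}$. For $j\in\mathcal J$, choose the dyadic $v_j>h$ with $\varepsilon_1/2<v_j(1+\mu_j)\le\varepsilon_1$. Because $Z$ is reversible and $X$ is constant in time,

$$
(\Pi_{v_j}\varphi_j(Z),W_\theta)=e_j^Tb+a_jg_j,
$$

where

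$$
a_j=\iint\kappa_{v_j}(t',t)\exp(-\mu_j|t-t'|)\,dt'\,dt\in[\exp(-\varepsilon_1),1].
$$

It follows that

$$
(X,W_\theta)-\sum_{j\in\mathcal J}\frac{e_j}{a_j}(\Pi_{v_j}\varphi_j(Z),W_\theta)
=\Big(EXX^T-\sum_{j\in\mathcal J}\frac{e_je_j^T}{a_j}\Big)b+\sum_{j\notin\mathcal J}e_jg_j .
$$

For small $\varepsilon_1$, the matrix on the right has eigenvalues at least $1/(2M)$. The last sum has norm at most $Ch^{1/2}\|g\|_0\le Ch^{1/2}\|A\theta\|$.

The cosines indexed by $\mathcal J$ have frequencies at most $CK$, so on their span the norm of $\Theta$ is at most a constant times the $L^2$ norm. Group them by the value of $v_j$, and use $X=\Pi_1X$. By (3), each coordinate of the left side equals $\langle\alpha,A\theta\rangle$ for some $\alpha$ with

$$
\|\alpha\|^2\le Ch\Big(1+\sum_{j\in\mathcal J}|e_j|^2/v_j\Big)\le Ch.
$$

Hence $\omega\le Ch^{1/2}$, and Theorem 1 gives the result. $\square$

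### A.5 Proof of Theorem 4

We may take $p=q=1$. Further coordinates of $X$ and $Z$ can be chosen as independent signs and independent uniform variables, constant in time and with no effect on the response. Fix any visit densities satisfying (C1). The symbols introduced below are local to this proof.

**Step 1: scales.** Put $h=n^{-1/(2sH+1)}$. Let $x$ be either $1$ or $\max\{1/3,1/(1+4H)\}$, and set

$$
u=h^x,\qquad \vartheta=(h/u)^{1/4},\qquad
a=\begin{cases}\vartheta,&r\le1,\\ u^H,&r>1.\end{cases}
$$

Then

$$
h\le u,\qquad u^H\le a\le\vartheta\le1,\qquad u\le\vartheta^2,\qquad u\vartheta^4=h. \tag{A.12}
$$

Define

$$
k=\lceil a/u^H\rceil,\qquad N=\lceil h^{-H}/k\rceil+1,\qquad \eta=k^{-r}/2,\qquad \gamma=a\vartheta/20.
$$

We have $kN\asymp h^{-H}$ and $\gamma\eta\asymp\vartheta^{2-\bar r}u^{\bar rH}$. The two choices of $x$ give the two exponents in the minimum defining $\rho$. Choose $x$ so that $\gamma\eta\asymp h^\rho$.

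**Step 2: the covariate processes.** Let $\chi$ be the trapezoid function that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For independent uniform variables $U_i$ on $[0,1]$, put

$$
\mathcal U(t)=2\operatorname{dist}\Big\{\sum_{i\in\mathbb Z}U_i\chi(2t-i),\ \mathbb Z\Big\}.
$$

At each $t$, one of the weights $\chi(2t-i)$ equals one, so $\mathcal U(t)$ is uniform on $[0,1]$. The paths have a bounded Lipschitz constant. Values on sets of times separated by at least one are independent.

Let $\mathcal U_1$ and $\mathcal U_2$ be copies of this process, and put $D(t)=2\mathcal U_1(t/u)-1$. With $H'=\min(H,3/4)$ and standard normal variables $g_{ji}$, put

$$
G(t)=a\sum_{j\ge0:\,2^ju\le1}2^{jH'}\sum_{i\in\mathbb Z}g_{ji}\,\chi\{2t/(2^ju)-i\}.
$$

Let $X$ be a fair sign, $U^0$ uniform on $[0,1]$, and $J$ uniform on $\{0,\ldots,k-1\}$. All these ingredients are independent. For $\tau=|t-t'|$,

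$$
E\{G(t)-G(t')\}^2\le Ca^2\sum_j2^{2jH'}\min\{1,\tau/(2^ju)\}^2\le Ca^2(\tau/u)^{2H}. \tag{A.13}
$$

Put $F_X(z)=z+X\eta\sin(2\pi z)/(2\pi)$, and define

$$
\xi(t)=U^0+G(t)+aD(t),\qquad \zeta(t)=F_X^{-1}\{\xi(t)\}.
$$

Modulo one, $\xi(t)$ is uniform and independent of $(X,G,D)$. Given $X$, the variable $\zeta(t)$ modulo one has density $1+X\eta\cos(2\pi z)$.

Let

$$
\psi(z)=2\cos(2\pi Nz)+\gamma\cos(2\pi z),\qquad c_N=\int_{-1/2}^{1/2}\cos(2\pi v/N)\,dv\in[1/2,1].
$$

For $|\phi|\le1/2$, the function $v\mapsto1+\phi\cos\{2\pi(Nz+v)\}$ is a density on $[-1/2,1/2]$. Direct integration gives

$$
\int_{-1/2}^{1/2}\psi(z+v/N)\big[1+\phi\cos\{2\pi(Nz+v)\}\big]\,dv=\gamma c_N\cos(2\pi z)+\phi\,\varpi(z), \tag{A.14}
$$

where $\varpi$ has period one, $|\varpi-1|\le\gamma$ and $|\varpi'|\le CN$.

Define

$$
R(\xi)=\gamma c_N\big[\cos\{2\pi F_X^{-1}(\xi)\}-\eta X/2\big],\qquad
\Gamma(\xi)=\frac1a\int_0^\xi R,\qquad w(d)=\tfrac32(1-d^2).
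$$

The function $R$ integrates to zero over a period, so $\Gamma$ is periodic. Also $|R|\le a\vartheta/10$ and $|\Gamma|,|\Gamma'|\le\vartheta/10$. At each time $t$, set

$$
\mu=w'(D)\Gamma(\xi)+w(D)R(\xi),\qquad \phi=\{\mu-R(\xi)\}/\varpi(\zeta).
$$

Then $|\mu|\le\vartheta$ and $|\phi|\le\vartheta/2$. These definitions give two exact cancellations:

$$
E\{\mu(t)\mid X,U^0,G\}=0,\qquad E\{\phi(t)\mid X,\ \xi(t)\bmod1\}=0. \tag{A.15}
$$

For the first, $\mu(t)$ is the derivative at $d=D(t)$ of $d\mapsto w(d)\Gamma\{U^0+G(t)+ad\}$. This function vanishes at $\pm1$, and $D(t)$ is uniform on $[-1,1]$. The second follows from $Ew'(D)=0$ and $Ew(D)=1$.

Let $V(t)$ be the $\mathcal U_2(t/h)$-quantile of the density $1+\phi(t)\cos[2\pi\{N\zeta(t)+v\}]$ on $[-1/2,1/2]$. Put $\tilde Z=\zeta+V/N$, and define

$$
Z(t)=\begin{cases}
[J+2\operatorname{dist}\{\tilde Z(t),\mathbb Z\}]/k, & J\text{ even},\\
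[J+1-2\operatorname{dist}\{\tilde Z(t),\mathbb Z\}]/k, & J\text{ odd}.
\end{cases}
$$

Then $\cos(\pi jkZ)=\cos(2\pi j\tilde Z)$ for every integer $j$.

**Step 3: verification of (C3) and (C4).** By the second identity in (A.15), $V(t)$ is uniform given $X$ and $\zeta(t)$ modulo one. Hence $Z(t)$, given $X$, has density $1+X\eta c_N\cos(\pi kz)$. Thus $Z(t)$ is uniform,

$$
e(z)=\eta c_N\cos(\pi kz),\qquad \|e\|_r\le C,\qquad \Sigma\ge3/4.
$$

The density defining $V$ is at least $1/2$. Its quantile is therefore a Lipschitz function of $(\phi,N\zeta,\mathcal U_2)$, with an absolute constant. The variable $\phi$ is $C$-Lipschitz in $D$ and $CN$-Lipschitz in $\xi$. Using $u\ge h$, we obtain

$$
|Z(t)-Z(t')|\le\frac Ck\Big\{|G(t)-G(t')|+a(\tau/u)^H+\frac{(\tau/h)^H}N\Big\}.
$$

Given $G$, the density of $Z(t)$ is at most $9/4$. Bayes' formula shows that conditioning on $Z(t)$ increases the second moment in (A.13) by at most this factor. Since $a\le ku^H$ and $kN\ge h^{-H}$, condition (C4) follows. The constants in this step do not depend on $M$, so both conditions hold for large $M$.

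**Step 4: the two laws.** Let $\ell_n=\log n$ if $H=1/2$, and $\ell_n=1$ otherwise. Put $\delta=c_0h^{sH}\ell_n^{-1/2}$, with $c_0$ small. Under $P_0$, take $\beta=0$ and $f=0$. Under $P_1$, take

$$
\beta=-\delta\gamma c_N\eta/2,\qquad f(z)=\delta\{2\cos(\pi kNz)+\gamma\cos(\pi kz)\}.
$$

Then $\|f\|_s\le C\delta(kN)^s\le M$ and $|\beta|\asymp\Delta_n\ell_n^{-1/2}$. Under both laws, the $Y_j$ are conditionally independent signs with the means prescribed by (C2). Both laws belong to $\mathcal P$.

Let $W(t)=X\beta+f\{Z(t)\}$ be the mean under $P_1$, so that $|W|\le3\delta$. Let $\mathcal F$ be generated by $(X,J,U^0,G,D)$. By (A.14),

$$
E\{W(t)\mid\mathcal F\}=\delta\mu(t).
$$

Let $\mathcal O$ consist of the visit times and the observed covariates. Expanding the likelihood ratio in products of the $Y_j$ gives, for one subject,

$$
\chi^2(P_1,P_0)=\sum_{\emptyset\ne\mathcal A\subset\{1,\ldots,m\}}Em_{\mathcal A}^2,\qquad
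m_{\mathcal A}=E\Big\{\prod_{j\in\mathcal A}W(T_j)\,\Big|\,\mathcal O\Big\}. \tag{A.16}
$$

We show that this sum is at most $C\delta^2h\ell_n$.

**Step 5: visits that are isolated or clustered.** The probability that two visits lie within $h$ of each other is at most $Ch$. This event contributes at most $C\delta^2h$ to (A.16). Outside it, the values of $\mathcal U_2(\cdot/h)$ at the visits are independent, so

$$
m_{\mathcal A}=\delta^{|\mathcal A|}E\Big\{\prod_{j\in\mathcal A}\mu(T_j)\,\Big|\,\mathcal O\Big\}.
$$

By the first identity in (A.15), this vanishes if some $T_j$, $j\in\mathcal A$, is farther than $u$ from all the $S_l$ and from the other $T_i$, $i\in\mathcal A$. The sets with $|\mathcal A|\ge2$ therefore contribute at most $Cu\delta^4\vartheta^4\le C\delta^2h$.

Now consider a singleton, with response time $T$. The probability that two of the $S_l$ lie within $3u$ of $T$ is at most $Cu^2$. By (A.12), this event contributes at most $C\delta^2u^2\vartheta^2\le C\delta^2h$.

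**Step 6: exactly one nearby visit.** It remains to treat the case where one visit $S$ for $Z$ is within $u$ of $T$, and all other visits for $Z$ are farther than $3u$ from $T$. Condition on the times. Let $v\ge2u$ be the distance from $S$ to the nearest other $S_l$. We claim that

$$
\big\|E\{\mu(T)\mid\mathcal O\}\big\|_{L^2}\le C\vartheta\{\vartheta+(u/v)^{H'}\}. \tag{A.17}
$$

Let $P'$ be the law under which $\mathcal F$ has the same distribution, while the $V(S_l)$ are independent uniform variables, independent of $\mathcal F$. The actual law of these variables has density

$$
\prod_l\big[1+\phi(S_l)\cos\{2\pi N\tilde Z(S_l)\}\big]
$$

with respect to $P'$. This density is at least $2^{-m}$ and equals $1+O(\vartheta)$. Hence, for any function $F$ of $\mathcal O$ with $EF^2\le1$,

$$
E'F^2\le2^m,\qquad |E\{F\mu(T)\}-E'\{F\mu(T)\}|\le C\vartheta^2.
$$

It therefore suffices to prove (A.17) under $P'$.

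Choose $j$ with $2^ju\le v<2^{j+1}u$. At level $j$ of $G$ there is a trapezoid $\chi_0$ with $\chi_0(S)=1$. It vanishes at all other $S_l$. Write

$$
G=G_0+\sigma g_0\chi_0,\qquad \sigma=a2^{jH'},
$$

where $g_0$ is the normal coefficient of this trapezoid. Put $g_1=g_0+aD(S)/\sigma$. Let $\mathcal H$ be generated by $X,J,U^0,G_0,g_1$, all the $V(S_l)$, and the $D(S_l)$ with $S_l\ne S$.

Since $\xi(S)=U^0+G_0(S)+\sigma g_1$, the observed covariates are $\mathcal H$-measurable. Moreover, $\xi(T)$ is within $2a$ of the $\mathcal H$-measurable variable

$$
\xi_1=U^0+G_0(T)+\sigma g_1\chi_0(T).
$$

Thus $\mu(T)=-3D(T)\Gamma(\xi_1)+O(a\vartheta)$.

Under $P'$, the triple $\{D(T),D(S),g_0\}$ is independent of the generators of $\mathcal H$ other than $g_1$. Hence $E'\{D(T)\mid\mathcal H\}=E'\{D(T)\mid g_1\}$. Recall that $|D|\le1$ and $ED(T)=0$. Writing $\mathrm{MI}$ for mutual information, Pinsker's inequality and the data processing inequality give

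$$
E'\big[E'\{D(T)\mid g_1\}^2\big]\le2\,\mathrm{MI}\{D(T);g_1\}\le2\,\mathrm{MI}\{D(S);g_1\}\le(a/\sigma)^2.
$$

The last step compares the conditional law $N\{aD(S)/\sigma,1\}$ of $g_1$ with $N(0,1)$. Since $a/\sigma\le(2u/v)^{H'}$ and $a\le\vartheta$, the claim (A.17) follows.

The visit densities are bounded. The contribution of this last case to (A.16) is therefore at most

$$
C\delta^2u\vartheta^2\Big\{\vartheta^2+\int_u^1(u/v)^{2H'}dv\Big\}
\le C\delta^2u\vartheta^2(\vartheta^2+u\ell_n+u^{2H})\le C\delta^2h\ell_n,
$$

by (A.12).

Altogether, the Kullback–Leibler divergence between the two laws of the full sample is at most $Cn\delta^2h\ell_n=Cc_0^2$. Take $c_0$ small enough that this is at most $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) then gives a minimax risk of at least $c|\beta|\ge c\Delta_n\ell_n^{-1/2}$. $\square$

### A.6 Proof of Theorem 5

The upper bound follows from Theorem 1.

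For the lower bound, put $k=\lceil n^{1/(2s+q+1/H)}\rceil$ and $h=k^{-1/H}$. Let $X$ consist of independent fair signs, constant in time and independent of $Z$, and take $\beta=0$. With $\mathcal U$ and $J$ as in Section A.5, set

$$
Z_1(t)=\{J+\mathcal U(t/h)\}/k.
$$

Let the other coordinates of $Z$ be independent, uniform and constant in time. Conditions (C3) and (C4) hold for large $M$.

Choose a nonzero smooth function $\varphi$, compactly supported in $(0,1)^q$, with $\int\varphi(z)\,dz_1=0$ for all values of the other coordinates. Consider

$$
f_\iota(z)=\delta\sum_{j\in\{0,\ldots,k-1\}^q}\iota_j\varphi(kz-j),\qquad \iota_j\in\{0,1\},\qquad \delta=c_0k^{-s}.
$$

The supports are disjoint. Interpolation between integer orders gives $\|f_\iota\|_s\le C\delta k^s\le M$ for small $c_0$. Let the responses be conditionally independent signs with means $f_\iota\{Z(T_j)\}$.

Each subject stays in one cube of side $1/k$, and this cube is observed. Changing one $\iota_j$ from zero to one affects a subject with probability $k^{-q}$. For such a subject, every term in (A.16) vanishes unless two visits lie within $h$ of each other, because $\varphi$ integrates to zero in $z_1$.

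The Kullback–Leibler divergence between neighboring hypotheses is therefore at most $Cnk^{-q}h\delta^2\le Cc_0^2$. Neighboring functions have squared $L^2$ distance $\delta^2k^{-q}\|\varphi\|_0^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a squared minimax risk of at least $c\delta^2$, as required. $\square$
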